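\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=2.35cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\gate}{\hat g^{\mathrm{gate}}}
\newcommand{\gfix}{\hat g^{\mathrm{RL2ML}}_{\gamma,N}}

\title{\textbf{RL2ML without Truncation: Minimax-Optimal Unbiased Gradients at a Fixed Expected Rollout Budget}}
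\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reinforcement Learning with Verifiable Rewards (RLVR), the RL2ML estimator uses $N$ rollouts and is exactly unbiased for the order-$N$ truncation of a power-likelihood objective with exponent $\gamma$. On hard prompts, truncation discards almost all of the gradient. This paper gives a closed-form estimator that is exactly unbiased at any truncation order $M\ge N$, and for the untruncated objective, while using at most $N$ rollouts in expectation on every prompt, including unsolvable ones. The RL2ML estimator is a special case. We then determine the exact minimax variance of sequential estimators of the untruncated gradient, for every $\gamma>0$ and every budget. It is an explicit multiple of the variance of REINFORCE with the true weight supplied: the multiple is $4$ for maximum likelihood and $8/\pi$ for $\gamma=1/2$. The new estimator attains it for $\gamma\le2$, and a block average attains it for all $\gamma$. For $0<\gamma<1$, the total number of rollouts needed to estimate the population gradient to accuracy $\varepsilon$ falls from $\Omega(\varepsilon^{-2-1/(1-\gamma)})$ under RL2ML to the optimal $\Theta(\varepsilon^{-\max\{2,1/(1-\gamma)\}})$.
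\end{abstract}

\section{Introduction}
Suppose that a model with parameter $\theta$ answers a prompt $x$ correctly with probability $p=p_\theta(x)$. The power-likelihood objective $\J_\gamma$ is specified by its gradient,
\begin{align*}
\nabla_\theta\J_\gamma(x)=p^{-\gamma}\nabla_\theta p .
\end{align*}
It is expected reward at $\gamma=0$ and log-likelihood at $\gamma=1$. In RLVR the weight $p^{-\gamma}$ is unknown and has to be inferred from verified rollouts.

MaxRL \cite{maxrl}, for $\gamma=1$, and RL2ML \cite{rl2ml}, for general $\gamma$, handle this by changing the objective. The main theorem of RL2ML gives an estimator that uses $N$ rollouts and is exactly unbiased for the first $N$ terms of the expansion of $p^{-\gamma}$ in powers of $1-p$. Later estimators also tie the truncation order to the group size \cite{tailrl,powerrl}. When $p\ll1/N$, those terms keep only an $O((Np)^\gamma)$ fraction of the gradient, so the loss falls on the prompts that the objective was meant to emphasize. Sampling until a success appears removes the bias \cite{degroot,objective}, but it costs $1/p$ rollouts on average and never ends on an unsolvable prompt.

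This paper shows that a bounded average budget does not force any truncation. A pilot group is drawn first, and the prompt is abandoned if the pilot contains no success. Otherwise sampling continues until a fixed number of successes has been seen. On a hard prompt the continuation costs order $1/p$, but it is triggered with probability proportional to $p$, and the two factors cancel. Dividing the RL2ML coefficient by an empirical pass rate corrects exactly for the abandoned groups.

There are four contributions. First, the resulting gated estimator extends the RL2ML theorem from order $N$ to every order $M\in\{N,N+1,\ldots,\infty\}$ at expected cost at most $N$. On easy prompts it agrees with RL2ML up to an exponentially small error. Second, the minimax variance at a given expected budget is found exactly, with a lower bound that covers arbitrary stopping rules, baselines, and nonlinear processing of scores. Third, occasional long groups are shown to be unavoidable, and drawing a random truncation order in advance cannot come within any constant factor of the optimum. Fourth, for $0<\gamma<1$ the estimator attains the optimal total rollout complexity among biased and unbiased procedures alike. At $\gamma=1/2$ this replaces $\varepsilon^{-4}$ by $\varepsilon^{-2}$.

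Section~\ref{sec:prelim} fixes notation and recalls RL2ML. Section~\ref{sec:gate} constructs the estimator, and Section~\ref{sec:opt} establishes its optimality. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:impl} describes the implementation.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic Definitions}
Fix a prompt $x$. Rollouts $z_1,z_2,\ldots$ are drawn independently from the policy $m_\theta(\cdot\mid x)$. Rollout $i$ has reward $r_i\in\{0,1\}$ and score $S_i=\nabla_\theta\log m_\theta(z_i\mid x)$. Write
\begin{align*}
p=\E r_1,\qquad q=1-p,\qquad K_t=\sum_{i=1}^t r_i,\qquad
\mu=\E[S_1\mid r_1=1],\qquad \sigma^2=\E[\|S_1\|^2\mid r_1=1].
\end{align*}
We assume $\sigma^2<\infty$ and the usual score identities $\E S_1=0$ and $\nabla_\theta p=p\mu$. An \emph{instance} is a policy together with a verifier. For a random vector, $\Var(Y)$ means $\E\|Y-\E Y\|^2$.

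A \emph{sequential estimator} has an independent random seed and observes the pairs $(r_i,S_i)$ one at a time. It stops at an almost surely finite stopping time $\tau$ and returns a function of the seed and the first $\tau$ pairs. It has no other information about the instance.

\subsection{RL2ML Estimator}
Let $(a)_j$ be the rising factorial and put $c_j(a)=(a)_j/j!$, so that $\sum_{j\ge0}c_j(a)q^j=p^{-a}$. The order-$M$ objective of \cite{rl2ml} is $\J_{\gamma,M}=\sum_{j=1}^M j^{-1}c_{j-1}(\gamma)\,\pass@j$, where $\pass@j=1-q^j$. Its gradient is
\begin{align*}
\nabla_\theta\J_{\gamma,M}=w_{\gamma,M}(p)\nabla_\theta p,\quad\text{where}\quad
w_{\gamma,M}(p)=\sum_{0\le j<M}c_j(\gamma)q^j .
\end{align*}
We write $\J_{\gamma,\infty}:=\J_\gamma$, in agreement with $w_{\gamma,\infty}(p)=p^{-\gamma}$. For $a>-1$ and $1\le K\le T$, define the update scale
\begin{align}
\alpha_K^{(a,T)}
=\frac{\Gamma(T+a)}{\Gamma(T+1)}\frac{\Gamma(K+1)}{\Gamma(K+a)}
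=\prod_{i=K}^{T-1}\frac{i+a}{i+1}.
\label{eq:alpha}
\end{align}
Let $\bar S_t=K_t^{-1}\sum_{i\le t}r_iS_i$. The RL2ML estimator is $\gfix=\alpha_{K_N}^{(\gamma,N)}\bar S_N$, with value zero if $K_N=0$. Theorem~3.2 of \cite{rl2ml} states that $\E\gfix=\nabla_\theta\J_{\gamma,N}$.

\subsection{First-Success Representation of the Update Scale}
The closed form \eqref{eq:alpha} is derived in \cite{rl2ml} from the Chu--Vandermonde identity. The following probabilistic reading of that identity can be applied to a group of random length.

\begin{lemma}[First-success representation]
\label{lem:first}
Place $K\ge1$ successes uniformly at random among $T$ positions, and let $W$ be the number of failures before the first success. Then $\E c_W(a)=\alpha_K^{(a,T)}$ for every $a>-1$.
\end{lemma}

See Appendix~\ref{app:first} for the proof.

\section{Gated RL2ML}
\label{sec:gate}

\subsection{Gated Rollout Groups}
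\begin{definition}[Gated sampling]
\label{def:gate}
Fix a pilot size $n$, a nominal group size $N$, and an order $M$ with $1\le n\le N\le M\le\infty$, where $N$ is finite. Fix also a success target $k\ge2$. Draw $n$ rollouts. If $K_n=0$, stop with $\tau=n$. Otherwise stop at
\begin{align*}
\tau=\tau^\circ:=\min\bigl\{M,\ \inf\{t\ge N:K_t\ge k\}\bigr\}.
\end{align*}
The effective length is $T=\tau^\circ-1$ if $\tau^\circ>N$ and $K_{\tau^\circ}=k$, and $T=\tau^\circ$ otherwise. The effective count is $K=K_T$.
\end{definition}

Thus a success that ends an extended group is left out of $(K,T)$. Its score is still used in the update.

\subsection{Exactly Unbiased Gradient Estimator at Every Order}
Define the gate factor
\begin{align*}
G_{K,T}=1-\binom{T-n}{K}\Big/\binom{T}{K}.
\end{align*}
This is the standard estimate of $\pass@n$ from $K$ successes in $T$ trials \cite{codex}.

\begin{theorem}[Exact unbiasedness beyond the rollout budget]
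\label{thm:exact}
Let $\gamma>0$. Under gated sampling, set $\gate=0$ if $K_n=0$, and otherwise set
\begin{align*}
\gate=\frac{\alpha_K^{(\gamma,T)}}{G_{K,T}}\,\bar S_\tau .
\end{align*}
\begin{enumerate}
\item For every instance with $p>0$, $\E\gate=\nabla_\theta\J_{\gamma,M}$. In particular, $M=\infty$ gives
\begin{align*}
\E\gate=p^{-\gamma}\nabla_\theta p .
\end{align*}
\item Always $\tau\le M$. If $kn\le N$, then $\E\tau\le N$ for every $p\in[0,1]$ and every $M$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:exact} contains the proof. The choice $n=N=M$ gives $G_{K,T}=1$ and recovers the RL2ML theorem. At the other extreme, $n=1$ and $N=k=2$ estimate the objective of any order $M\ge2$ with at most two rollouts on average.

For a concrete case, take maximum likelihood with $k=2$, $N=2n$, and $M=\infty$. A group that passes the pilot and ends at $N$ receives the MaxRL update times a factor in $[1,4/3]$. An extended group receives its mean successful score times $(\tau-1)/n$. The expected update is exactly $\nabla_\theta\log p$.

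\subsection{Agreement with RL2ML on Easy Prompts}
The modification has almost no effect where truncation was already harmless.

\begin{proposition}[Agreement on easy prompts]
\label{prop:easy}
Let $\gamma>0$, $N=kn$, and $Np\ge1$. If both estimators are computed from the same rollout sequence, then
\begin{align*}
\E\|\gate-\gfix\|^2\le C\,e^{-Np/(2k)}\,p^{2-2\gamma}\sigma^2 ,
\end{align*}
where $C$ depends only on $\gamma$ and $k$.
\end{proposition}

This is proved in Appendix~\ref{app:easy}.

\section{Optimal Use of the Rollout Budget}
\label{sec:opt}
Unbiasedness at a small expected cost is useful only if the variance is controlled. This section bounds the variance, shows that the bound cannot be improved, and converts it into a total rollout count.

\subsection{Estimator Variance}
We allow budgets of the form $Np^{-\kappa}$ with $0\le\kappa<1$. The uniform budget is $\kappa=0$, and larger $\kappa$ spends more on hard prompts. For integers $k\ge1$, define
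\begin{align}
D_k(\gamma,\kappa)
=\frac{\Gamma(k-1+\kappa)\,\Gamma(k-1+2\gamma-\kappa)}{\Gamma(k-1+\gamma)^2}
=\prod_{i=k-1}^\infty\frac{(i+\gamma)^2}{(i+\kappa)(i+2\gamma-\kappa)},
\label{eq:D}
\end{align}
with $D_k=\infty$ if either gamma argument in the numerator is nonpositive. The second expression follows from Euler's product for $\Gamma$. When $D_k$ is finite, each factor is at least one.

\begin{theorem}[Variance of the gated estimator]
\label{thm:var}
If $0<\gamma\le2$ and $M=\infty$, then every instance with $p>0$ satisfies
\begin{align*}
\Var(\gate)\le\frac{D_k(\gamma,0)\,p^{1-2\gamma}\sigma^2-\|\nabla_\theta\J_\gamma\|^2}{n}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:var}. For $\gamma\le1/2$, $kn\le N$, and bounded scores, both the expected cost and the variance are therefore bounded uniformly over prompts.

\subsection{Exact Minimax Variance}
Consider a learner who is told $p$, draws $Np^{-\kappa}$ rollouts, and averages $p^{-\gamma}r_iS_i$. Its variance is at most $p^{1+\kappa-2\gamma}\sigma^2/N$, with asymptotic equality as $p\to0$. We measure estimators on this scale by the risk
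\begin{align*}
R_\kappa(\hat g)=\sup\frac{\Var(\hat g)}{p^{1+\kappa-2\gamma}\sigma^2},
\end{align*}
where the supremum is over instances with $p>0$ and $\sigma>0$. Thus $NR_\kappa$ is the factor lost relative to that learner. The next result also allows a relative bias $\delta$, and exact unbiasedness is the case $\delta=0$.

\begin{theorem}[Exact minimax variance]
\label{thm:minimax}
Let $\gamma>0$, $\kappa,\delta\in[0,1)$, and let $N>0$ be real. Consider all sequential estimators such that, on every instance with $p>0$,
\begin{align*}
\E\tau\le Np^{-\kappa}\quad\text{and}\quad
\|\E\hat g-\nabla_\theta\J_\gamma\|\le\delta\|\nabla_\theta\J_\gamma\| .
\end{align*}
The minimum risk over this class exists and equals
\begin{align*}
\min R_\kappa(\hat g)=(1-\delta)^2\,\frac{C_{\gamma,\kappa}}{N},
\quad\text{where}\quad
C_{\gamma,\kappa}=\min_{k\ge1}\,k\,D_k(\gamma,\kappa).
\end{align*}
The lower bound already holds over scalar instances with $|S_i|=1$. If $\kappa=\delta=0$, $\gamma\le2$, and $N$ is a multiple of a minimizing $k$, the gated estimator with $n=N/k$ and $M=\infty$ attains the minimum.
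\end{theorem}

Appendix~\ref{app:minimax} gives the proof, including an explicit block average that attains the minimum in every case.

For the uniform budget, $D_1=\infty$, and for $k\ge2$,
\begin{align*}
\frac{(k+1)D_{k+1}}{kD_k}=\Bigl(1+\frac1k\Bigr)\Bigl(1-\frac{\gamma^2}{(k-1+\gamma)^2}\Bigr).
\end{align*}
This ratio is at least one exactly when $\gamma\le(1-1/k)(1+\sqrt{k+1})$, and this threshold increases with $k$. The least $k\ge2$ satisfying the inequality is therefore optimal. It is $k=2$ up to $\gamma=(1+\sqrt3)/2$, and then $k=3$ up to $\gamma=2$. Table~\ref{tab:constants} lists some values. For nonuniform budgets, \eqref{eq:D} shows that $C_{\gamma,\kappa}=1$ if and only if $\kappa=\gamma$. Nothing is lost precisely when the allocation is proportional to the weight.

\begin{table}[H]
\centering
\begin{tabular}{lcccc}
\toprule
$\gamma$ & $1/2$ & $1$ & $3/2$ & $2$\\
\midrule
Optimal success target $k$ & $2$ & $2$ & $3$ & $3$\\
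Pilot size $n$ & $N/2$ & $N/2$ & $N/3$ & $N/3$\\
Minimax constant $C_{\gamma,0}$ & $8/\pi$ & $4$ & $512/(25\pi)$ & $10$\\
\bottomrule
\end{tabular}
\caption{Optimal gated sampling under a uniform expected budget $N$.}
\label{tab:constants}
\end{table}

\subsection{Why Reward-Dependent Group Sizes Are Necessary}
Gated groups are occasionally long. No choice of estimator avoids this.

\begin{proposition}[Long groups are unavoidable]
\label{prop:long}
Let $\gamma>0$.
\begin{enumerate}
\item If an estimator never uses more than $L<\infty$ rollouts and is unbiased for $\nabla_\theta\J_{\gamma,M}$ on all instances with $p>0$, then $M\le L$.
\item Suppose an estimator is unbiased for $\nabla_\theta\J_\gamma$, has uniformly bounded $\E\tau$, and has $R_0<\infty$. Then there is $c>0$ such that, for every sufficiently small $p$, some instance with success probability $p$ has $\Prb(\tau>c/p)\ge cp$.
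\item If an unbiased estimator of $\nabla_\theta\J_\gamma$ draws a rollout limit $\Lambda$ before seeing any rollout, with $\tau\le\Lambda$ and $\E\Lambda<\infty$, then $R_0=\infty$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:long}. By part~1, the worst-case length $M$ in Theorem~\ref{thm:exact} is the smallest possible. Part~3 applies to the usual debiasing by an independent random truncation order \cite{mcleish,rheeglynn}.

\subsection{Total Rollout Complexity}
The last comparison imposes no constraint on bias. A \emph{task} is a distribution $\rho$ over prompts for which all scores satisfy $\|S\|\le1$. For $0<\gamma<1$, its population gradient is $g_\rho=\E_{x\sim\rho}[p_x^{1-\gamma}\mu_x]$, where prompts with $p_x=0$ contribute zero. A procedure is \emph{$\varepsilon$-accurate} if $\E\|\hat g-g_\rho\|^2\le\varepsilon^2$ on every task. Its cost is its worst-case expected total number of rollouts.

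\begin{theorem}[Optimal total rollout complexity]
\label{thm:total}
Fix $0<\gamma<1$, let $e_\gamma=\max\{2,1/(1-\gamma)\}$, and let $\varepsilon\to0$.
\begin{enumerate}
\item An average of gated estimators over independent prompts is $\varepsilon$-accurate at cost $O(\varepsilon^{-e_\gamma})$.
\item Every $\varepsilon$-accurate procedure that observes rewards and scores has cost $\Omega(\varepsilon^{-e_\gamma})$, however it allocates rollouts among prompts.
\item An $\varepsilon$-accurate average of $\gfix$ over $B$ independent prompts has cost $BN=\Omega(\varepsilon^{-2-1/(1-\gamma)})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:total}. The rate in part~1 is also available under a hard limit on the total. By Markov's inequality, aborting at twenty times the cost bound leaves an error of at most $5\varepsilon$ with probability at least $0.9$.

\section{Related Work}
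\label{sec:related}

\paragraph{Finite-rollout likelihood objectives.}
Davis and Recht describe the polynomial objectives induced by fixed groups with binary rewards \cite{objective}. MaxRL \cite{maxrl} and RL2ML \cite{rl2ml} match a group of size $N$ to an order-$N$ expansion. RL2ML is the closest work, and the objective family and the scale \eqref{eq:alpha} are taken from it. Its triad extension treats $M\le N$, whereas Theorem~\ref{thm:exact} treats $M\ge N$. TailRL \cite{tailrl} and PowerRL \cite{powerrl} carry the truncated construction to continuous and multiple rewards. Mohri, Schneider, and Zhong use minimax polynomials to reduce the bias of logarithmic rewards at a fixed group size \cite{mohri}.

\paragraph{Adaptive sampling in RLVR.}
Sampling until a prescribed number of successes is unbiased for $\nabla_\theta\log p$, at a cost of order $1/p$ \cite{objective}. Reinforce-Ada \cite{ada} and SERA \cite{sera} move rollouts toward hard prompts, and SPEED-RL \cite{speed} screens prompts with a pilot group. The objectives induced by reward-dependent stopping rules are studied in \cite{whichway}. Here the objective is prescribed, and the stopping rule and coefficients are optimized together under a budget that holds on every prompt.

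\paragraph{Unbiased sequential estimation.}
The ingredients of the estimator are classical. Inverse binomial sampling is due to Haldane \cite{haldane}, path counting for stopped Bernoulli sequences to Girshick, Mosteller, and Savage \cite{gms}, and the estimation of power series under inverse sampling to DeGroot \cite{degroot}. Kremers studies plans with both a minimum length and a minimum success count \cite{kremers}. Stopping after an unsuccessful first stage is Gehan's design \cite{gehan}, and division by $G_{K,T}$ is a conditional Horvitz--Thompson correction \cite{ht}. For $k=1$ and $\kappa=\gamma$, the block in Appendix~\ref{app:minimax} is Mendo's Bernoulli factory for $p^{1-\gamma}$ \cite{mendo} with a score attached. Random truncation and multilevel methods \cite{mcleish,rheeglynn} are general tools for reducing the cost of nested estimation, and they have been used for concave RL objectives \cite{ganesh}. What is added here is a combination that meets a uniform budget, together with its exact optimality. The lower bound averages over all scales of $p$ through a limit of conjugate priors, whereas the sequential Cram\'er--Rao inequality \cite{wolfowitz} works at a single $p$.

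\section{Conclusion}
\label{sec:conclusion}
The truncation order of a power-likelihood objective is limited by the longest group an estimator may use, and not by its average group size. Gated sampling exploits this to estimate the untruncated gradient without bias at the average budget of RL2ML. The least possible variance is given exactly by $C_{\gamma,\kappa}$. For maximum likelihood, an optimal rule spends half of the budget on the pilot and waits for two successes.

These results have limits. The per-prompt budget holds in expectation, as it must by Proposition~\ref{prop:long}. On very hard prompts a single unbiased update is noisier than a truncated one, so the benefit comes from averaging, as in Theorem~\ref{thm:total}. The lower bounds concern estimators that see only on-policy rewards and scores. The effect on language-model training has not been tested here.

\clearpage
\appendix
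\section*{Appendix}

\section{Proofs and Derivations}
\label{app:proofs}
We use Wald's identities in the following form. Let $Y_i$ be integrable, identically distributed, adapted, and independent of the past, and let $\tau$ be a stopping time with $\E\tau<\infty$. Then $\E\sum_{i\le\tau}Y_i=\E\tau\,\E Y_1$. If also $\E Y_1=0$ and $\E Y_1^2<\infty$, then $\E(\sum_{i\le\tau}Y_i)^2=\E\tau\,\E Y_1^2$.

\subsection{Proof of Lemma~\ref{lem:first}}
\label{app:first}
\paragraph{Restatement.} For a uniform arrangement of $K\ge1$ successes in $T$ positions, $\E c_W(a)=\alpha_K^{(a,T)}$.

\paragraph{Proof.}
We have $\Prb(W=j)=\binom{T-1-j}{K-1}/\binom TK$ for $0\le j\le T-K$. Comparing coefficients of $y^{T-K}$ in $(1-y)^{-a}(1-y)^{-K}=(1-y)^{-a-K}$ gives
\begin{align*}
\sum_{j=0}^{T-K}c_j(a)\binom{T-1-j}{K-1}=\frac{(K+a)_{T-K}}{(T-K)!}.
\end{align*}
Dividing by $\binom TK=(K+1)_{T-K}/(T-K)!$ yields \eqref{eq:alpha}.\qed

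\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
\paragraph{Restatement.} $\E\gate=\nabla_\theta\J_{\gamma,M}$ and $\tau\le M$. If $kn\le N$, then $\E\tau\le N$.

\paragraph{Proof.}
Let $p>0$. Generate an infinite rollout sequence, so that $\tau^\circ$, $T$, and $K$ are defined whether or not the pilot succeeds. Let $\mathcal G$ be the $\sigma$-field generated by $(\tau^\circ,K_{\tau^\circ})$. Each atom of $\mathcal G$ has one of three forms:
\begin{itemize}
\item $\{K_N=j\}$ with $j\ge k$, where $T=N$;
\item $\{K_{t-1}=k-1,\ r_t=1\}$ with $N<t\le M$, where $T=t-1$;
\item $\{K_M=j\}$ with $j<k$ and $M<\infty$, where $T=M$.
\end{itemize}
Each atom constrains $(r_1,\ldots,r_T)$ only through its sum. Given $\mathcal G$, the $K$ successes are therefore uniformly placed among the first $T$ positions. Since $T\ge n$,
\begin{align}
\Prb(K_n\ge1\mid\mathcal G)=G_{K,T},
\label{eq:gateprob}
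\end{align}
which is positive exactly when $K\ge1$.

Let $W$ count the failures before the first success of the infinite sequence. Because $k\ge2$, the value $K=0$ occurs only on the atom $\{K_M=0\}$. Hence $\{K\ge1\}=\{W<M\}$. Applying Lemma~\ref{lem:first} conditionally on $\mathcal G$ gives, for every $a>-1$,
\begin{align}
\E\bigl[\alpha_K^{(a,T)};K\ge1\bigr]
=\E[c_W(a);W<M]
=\sum_{j<M}c_j(a)q^jp
=p\,w_{a,M}(p).
\label{eq:master}
\end{align}
The series converges absolutely because $c_j(a)$ grows at most polynomially.

Let $A=\alpha_K^{(\gamma,T)}/G_{K,T}$ if $K_n\ge1$, and $A=0$ otherwise. By \eqref{eq:gateprob} and \eqref{eq:master}, $\E A=p\,w_{\gamma,M}(p)$. Given the whole reward sequence, the successful scores are i.i.d.\ with mean $\mu$, and $A\ge0$ and $\tau$ are fixed. Thus $\E\gate=(\E A)\mu=w_{\gamma,M}(p)\nabla_\theta p$.

The bound $\tau\le M$ holds by definition. For the expected cost, $p=0$ gives $\tau=n$, and a finite $M$ can only shorten a group. So let $p>0$ and $M=\infty$. Each success still missing at time $N$ costs $1/p$ rollouts on average, which gives
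\begin{align*}
\E\tau=N-(N-n)q^n+\frac1p\,\E\bigl[(k-K_N)_+;K_n\ge1\bigr].
\end{align*}
Split the first $kn\le N$ rollouts into $k$ blocks of size $n$. The number of blocks without a success is at least $(k-K_N)_+$. On $\{K_n\ge1\}$, the first block is not one of them. By independence of the blocks,
\begin{align*}
\E\bigl[(k-K_N)_+;K_n\ge1\bigr]\le(k-1)q^n(1-q^n)\le(k-1)np\,q^n\le(N-n)p\,q^n .
\end{align*}
Therefore $\E\tau\le N$.\qed

\subsection{Proof of Theorem~\ref{thm:var}}
\label{app:var}
\paragraph{Restatement.} For $0<\gamma\le2$ and $M=\infty$, $n\Var(\gate)\le D_k(\gamma,0)p^{1-2\gamma}\sigma^2-\|\nabla_\theta\J_\gamma\|^2$.

\paragraph{Proof.}
We first allow any $M$ and any $\gamma>0$. For $K\ge1$, put
\begin{align*}
\beta_a=\frac TK\,\alpha_K^{(a,T)}=\prod_{i=K}^{T-1}\Bigl(1+\frac ai\Bigr),
\end{align*}
and put $\beta_a=0$ if $K=0$. Uniform placement gives $\E[K_n\mid\mathcal G]=nK/T$. Together with \eqref{eq:gateprob}, this shows that
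\begin{align}
A=\E\bigl[\beta_\gamma K_n/n\bigm|\mathcal G,\ \I\{K_n\ge1\}\bigr].
\label{eq:rb}
\end{align}

Consider $Y=n^{-1}\beta_\gamma\sum_{i\le n}r_iS_i$, and let $\mathcal U$ be the unordered collection of successful scores up to time $\tau^\circ$. By exchangeability, the conditional mean of $Y$ given $\mathcal U$ and all rewards is $(\beta_\gamma K_n/n)\bar S_{\tau^\circ}$. Given $\mathcal G$, the collection $\mathcal U$ is independent of the rewards. Hence \eqref{eq:rb} gives
\begin{align*}
\gate=\E\bigl[Y\bigm|\mathcal G,\ \I\{K_n\ge1\},\ \mathcal U\bigr].
\end{align*}
Jensen's inequality and expansion of $\|Y\|^2$ yield
\begin{align}
\E\|\gate\|^2\le\frac{\sigma^2}{n}\,\E\Bigl[\beta_\gamma^2\frac KT\Bigr]
+\Bigl(1-\frac1n\Bigr)\|\mu\|^2\,\E\Bigl[\beta_\gamma^2\frac{K(K-1)}{T(T-1)}\Bigr],
\label{eq:second}
\end{align}
where the second term is absent if $n=1$. For $K\ge1$, \eqref{eq:D} gives
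\begin{align}
\frac{\beta_\gamma^2}{\beta_{2\gamma}}=\prod_{i=K}^{T-1}\frac{(i+\gamma)^2}{i(i+2\gamma)}\le D_{K+1}(\gamma,0).
\label{eq:square}
\end{align}

Now let $M=\infty$, so that $K\ge k-1$. Since $D_j$ is nonincreasing in $j$, \eqref{eq:square} and \eqref{eq:master} with $a=2\gamma$ bound the first expectation in \eqref{eq:second} by $D_k(\gamma,0)p^{1-2\gamma}$.

For the second expectation, use $\gamma\le2$. For $i\ge2$ we have $\gamma^2/i^2\le2\gamma/(i(i-1))$, that is, $(1+\gamma/i)^2\le1+2\gamma/(i-1)$. Hence for $K\ge2$,
\begin{align*}
\beta_\gamma^2\frac{K(K-1)}{T(T-1)}
\le\prod_{i=K}^{T-1}\frac{i-1+2\gamma}{i-1}\cdot\frac{i-1}{i+1}
=\alpha_K^{(2\gamma-1,T)}.
\end{align*}
The bound by $\alpha_K^{(2\gamma-1,T)}$ also holds for $K=1$, where the left side is zero and the right side is positive. By \eqref{eq:master} with $a=2\gamma-1>-1$, the second expectation is at most $p^{2-2\gamma}$. Subtracting $\|\E\gate\|^2=p^{2-2\gamma}\|\mu\|^2$ from \eqref{eq:second} completes the proof.\qed

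\subsection{Proof of Proposition~\ref{prop:easy}}
\label{app:easy}
\paragraph{Restatement.} If $N=kn$ and $Np\ge1$, then $\E\|\gate-\gfix\|^2\le Ce^{-Np/(2k)}p^{2-2\gamma}\sigma^2$.

\paragraph{Proof.}
Constants depend only on $\gamma$ and $k$. Let $A_0$ be the scalar coefficient of $\gfix$, and let $\mathcal E=\{K_n\ge1,\ K_N\ge k\}$. On $\mathcal E$, both estimators use $\bar S_N$, and
\begin{align*}
0\le A-A_0=A(1-G_{K_N,N})\le A(1-1/k)^{K_N}.
\end{align*}
Let $\Delta=(1-1/k)^{K_N}$ on $\mathcal E$, and $\Delta=1$ elsewhere. Given the rewards, any average of successful scores has second moment at most $\sigma^2$. Therefore
\begin{align}
\E\|\gate-\gfix\|^2\le2\sigma^2\,\E[(A^2+A_0^2)\Delta^2].
\label{eq:couple}
\end{align}
Since $(1-1/k)^k\ge1/4$, we have $\Delta^4\le\Delta\le\I\{K_n=0\}+4(1-1/k)^{K_N}$. Thus $\E\Delta^4\le q^n+4(1-p/k)^N\le5e^{-Np/k}$.

The product $\prod_{i\ge1}(1+\gamma/i)^8/(1+8\gamma/i)$ converges and has factors at least one, so $\beta_\gamma^8\le C\beta_{8\gamma}$. By \eqref{eq:master}, $\E[\beta_\gamma^8K_n/n]\le Cp^{1-8\gamma}$. Also $\E(K_n/n)^7\le Cp^7$, because $np\ge1/k$. Then \eqref{eq:rb}, Jensen's inequality, and Cauchy--Schwarz give
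\begin{align*}
\E A^4\le\bigl(\E[\beta_\gamma^8K_n/n]\;\E(K_n/n)^7\bigr)^{1/2}\le Cp^{4-4\gamma}.
\end{align*}
The same argument with $n=N=M$ bounds $\E A_0^4$. Applying Cauchy--Schwarz to \eqref{eq:couple} proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}
\paragraph{Restatement.} Under the budget $\E\tau\le Np^{-\kappa}$ and relative bias at most $\delta$, the minimum of $R_\kappa$ is $(1-\delta)^2C_{\gamma,\kappa}/N$.

\paragraph{Proof of the upper bound.}
Since $kD_k\ge k$ and $D_2<\infty$, a minimizing $k$ exists. Write $b=k-1$. As $D_k$ is finite, both $b+\kappa$ and $b+2\gamma-\kappa$ are positive.

Define one block as follows. Draw a deadline $L\ge1$ with $\Prb(L>j)=c_j(\kappa)$ for $j\ge0$. This is a valid law because $c_j(\kappa)$ decreases from one to zero. For $\kappa=0$ it gives $L=1$. If the first $L$ rollouts all fail, stop and return $Y=0$. Otherwise stop at the $k$th success. With $F$ the total number of failures and $\bar S$ the mean successful score, return
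\begin{align*}
Y=\frac{c_F(b+\gamma)}{c_F(b+\kappa)}\,\bar S .
\end{align*}
The probability of reaching the $k$th success with $F=f$ is
\begin{align*}
p^kq^f\sum_{j=0}^f c_j(\kappa)c_{f-j}(b)=p^kq^fc_f(b+\kappa).
\end{align*}
These probabilities sum to $p^{1-\kappa}$. The expected length of the block is
\begin{align*}
\sum_{j\ge0}c_j(\kappa)q^j+p^{1-\kappa}\,\frac bp=kp^{-\kappa},
\end{align*}
and $\E Y=p^k\sum_fc_f(b+\gamma)q^f\mu=p^{1-\gamma}\mu$. The product in \eqref{eq:D} gives $c_f(b+\gamma)^2\le D_k\,c_f(b+\kappa)\,c_f(b+2\gamma-\kappa)$. Hence
\begin{align*}
\E\|Y\|^2\le\sigma^2D_k\,p^k\sum_fc_f(b+2\gamma-\kappa)q^f=D_k\,p^{1+\kappa-2\gamma}\sigma^2 .
\end{align*}

Let $m=N/k$, and draw $Q\in\{\lfloor m\rfloor,\lceil m\rceil\}$ with $\E Q=m$. Then $\Var(Q)\le m$. Run $Q$ independent blocks and return $\hat g=m^{-1}\sum_{i\le Q}Y_i$. This estimator is unbiased, has expected length $Np^{-\kappa}$, and satisfies
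\begin{align*}
\Var(\hat g)=\frac{\Var(Y)}m+\frac{\Var(Q)\|\E Y\|^2}{m^2}\le\frac{\E\|Y\|^2}{m}
\le\frac{kD_k}{N}\,p^{1+\kappa-2\gamma}\sigma^2 .
\end{align*}
Multiplying it by $1-\delta$ proves the upper bound. In the special case stated in the theorem, Theorems~\ref{thm:exact} and~\ref{thm:var} give the same bound for the gated estimator.

\paragraph{Proof of the lower bound.}
\emph{Step 1: the instances.}
For $s\in\{-1,1\}$ and $u\in(0,1)$, take three responses with
\begin{align}
(r,S)=
\begin{cases}
(1,s)&\text{with probability }u/2,\\
(0,s)&\text{with probability }(1-u)/2,\\
(0,-s)&\text{with probability }1/2.
\end{cases}
\label{eq:hard}
\end{align}
Since $\E S=0$, these are the scores at $\theta=0$ of the policy $m_\theta(z)\propto m_0(z)e^{\theta S(z)}$. Here $p=u/2$, $\sigma=1$, and $\nabla_\theta\J_\gamma=sp^{1-\gamma}$.

Fix an admissible estimator whose risk over these instances is $R<\infty$. Choose $s$ uniformly at random, write $\E_u$ for the resulting expectation, and put $X=s\hat g$. Among the first $\tau$ observations, let $H$ count the outcomes $(1,s)$ and let $F$ count the outcomes $(0,s)$. The joint law of the sign, the seed, and the stopped observations is
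\begin{align}
d\Prb_u=u^H(1-u)^F\,d\nu ,
\label{eq:lik}
\end{align}
where the $\sigma$-finite measure $\nu$ does not depend on $u$. Given the sign and the seed, $\nu$ assigns mass $2^{-\tau}$ to every possible stopped sequence. The hypotheses and Wald's first identity give
\begin{align}
\E_uX\ge(1-\delta)p^{1-\gamma},\qquad
\E_uH\le Np^{1-\kappa},\qquad
\E_uX^2\le(R+4p^{1-\kappa})\,p^{1+\kappa-2\gamma}.
\label{eq:three}
\end{align}

\emph{Step 2: groups without a success carry a negligible part of the mean.}
Let $Z=\sum_{i\le\tau}S_i$. Wald's second identity gives $\E_uZ^2=\E_u\tau\le Np^{-\kappa}$. On $\{H=0\}$, flip $s$ while keeping the seed and the observations. This preserves $\nu$, negates $X$, and replaces $F$ by a number $F'$ with $|F-F'|=|Z|$. Therefore
\begin{align*}
\E_u[X;H=0]=\frac12\int_{H=0}X\bigl((1-u)^F-(1-u)^{F'}\bigr)\,d\nu .
\end{align*}
For positive $y,y'$ we have $|y-y'|\le\frac12(y+y')|\log(y/y')|$. Using this, Cauchy--Schwarz, and \eqref{eq:three}, we obtain, as $u\to0$,
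\begin{align}
\bigl|\E_u[X;H=0]\bigr|\le\tfrac12|\log(1-u)|\,\E_u|XZ|=O(p^{3/2-\gamma}).
\label{eq:nosuccess}
\end{align}

\emph{Step 3: so do groups with small counts.}
Fix an integer $\ell\ge1$. By \eqref{eq:lik}, $\E_u[|X|;H\ge1,\ H+F\le\ell]$ is a finite linear combination of terms $u^h(1-u)^f$ with $h\ge1$. Its coefficients are finite because $\E_{1/2}|X|<\infty$. It is therefore $O(p)$, which is $o(p^{1-\gamma})$. With $\mathcal B=\{H\ge1,\ H+F>\ell\}$, it follows that
\begin{align}
\liminf_{u\to0}\;p^{\gamma-1}\E_u[|X|;\mathcal B]\ge1-\delta .
\label{eq:mass}
\end{align}

\emph{Step 4: averaging over scales.}
For $\eta>0$, average over $u$ with the probability density $\eta u^{\eta-1}$ on $(0,1)$. This law concentrates at zero as $\eta\to0$. On $\mathcal B$, define
\begin{align*}
I_a=\int_0^1\eta u^{\eta-1}\Bigl(\frac u2\Bigr)^{a-1}u^H(1-u)^F\,du
=\frac{\eta\,2^{1-a}\,F!}{\prod_{i=H-1}^{H-1+F}(i+\eta+a)},
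\end{align*}
where the integral is $\infty$ if $H-1+\eta+a\le0$. By Tonelli's theorem, \eqref{eq:three}, and \eqref{eq:mass}, as $\eta\to0$,
\begin{align*}
\int_{\mathcal B}|X|I_\gamma\,d\nu\ge1-\delta-o(1),\qquad
\int_{\mathcal B}HI_\kappa\,d\nu\le N,\qquad
\int_{\mathcal B}X^2I_{2\gamma-\kappa}\,d\nu\le R+o(1).
\end{align*}
The last bound uses $\kappa<1$. It also forces $X=0$ almost everywhere on $\{I_{2\gamma-\kappa}=\infty\}$, so that set can be removed from $\mathcal B$. Cauchy--Schwarz now gives
\begin{align}
(1-\delta-o(1))^2\le N\,(R+o(1))\,\sup_{\mathcal B}\frac{I_\gamma^2}{HI_\kappa I_{2\gamma-\kappa}} .
\label{eq:cs}
\end{align}
The ratio in \eqref{eq:cs} equals
\begin{align*}
\frac1H\prod_{i=H-1}^{H-1+F}\Bigl(1-\frac{(\gamma-\kappa)^2}{(i+\eta+\gamma)^2}\Bigr),
\end{align*}
and every factor lies in $(0,1]$. If $H>\ell$, the ratio is at most $1/\ell$. If $H\le\ell$, the product contains all indices from $H-1$ to $\ell$, because $H+F>\ell$. Letting $\eta\to0$ in \eqref{eq:cs} yields
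\begin{align*}
(1-\delta)^2\le NR\,\max\Biggl\{\frac1\ell,\ \max_{1\le h\le\ell}\frac1h\prod_{i=h-1}^{\ell}\Bigl(1-\frac{(\gamma-\kappa)^2}{(i+\gamma)^2}\Bigr)_+\Biggr\}.
\end{align*}
As $\ell\to\infty$, the $h$th term tends to $1/(hD_h)$ by \eqref{eq:D}. This includes the case $D_h=\infty$, in which the first factor vanishes. The $h$th term is always at most $1/h$, so the maximum tends to $1/C_{\gamma,\kappa}$. Hence $NR\ge(1-\delta)^2C_{\gamma,\kappa}$.\qed

\subsection{Proof of Proposition~\ref{prop:long}}
\label{app:long}
\paragraph{Restatement.} Order $M$ requires worst-case length $M$. For the untruncated gradient, finite risk at bounded expected cost requires $\Prb(\tau>c/p)\ge cp$, which rules out an integrable rollout limit drawn in advance.

\paragraph{Proof.}
Use the instances \eqref{eq:hard} and the notation of Appendix~\ref{app:minimax}.

For part~1, \eqref{eq:lik} shows that $\E_uX$ is a polynomial in $u$ of degree at most $L$. Its constant term $\int_{H=0}X\,d\nu$ vanishes by the sign flip of Step~2. By unbiasedness this polynomial equals $p\,w_{\gamma,M}(p)$. For finite $M$ the latter has degree exactly $M$, so $M\le L$. For $M=\infty$ it is $p^{1-\gamma}$, which is not $O(p)$, a contradiction.

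For part~2, \eqref{eq:three} and \eqref{eq:nosuccess} hold with $\kappa=\delta=0$. They give $\E_u[|X|;H\ge1]\ge(1-o(1))p^{1-\gamma}$. By Cauchy--Schwarz they also give $\E_v[|X|;H\ge1]\le Cv^{1-\gamma}$ for all $v\in(0,1)$. Take $v=\lambda u\le1/2$ with $\lambda>1$. On $\{H\ge1,\ \tau\le1/v\}$,
\begin{align*}
\frac{d\Prb_u}{d\Prb_v}=\lambda^{-H}\Bigl(\frac{1-u}{1-v}\Bigr)^F\le\lambda^{-1}(1-v)^{-1/v}\le\frac4\lambda .
\end{align*}
This event therefore contributes at most $4C\lambda^{-\gamma}u^{1-\gamma}$ to $\E_u|X|$. Fix $\lambda$ so large that this is at most $p^{1-\gamma}/3$. For all small $p$ we then have $\E_u[|X|;\tau>1/v]\ge p^{1-\gamma}/2$. Cauchy--Schwarz and \eqref{eq:three} give
\begin{align*}
\Prb_u\Bigl(\tau>\frac1{2\lambda p}\Bigr)\ge\frac{p}{4(R+4)} .
\end{align*}
At least one of the two signs satisfies the same bound.

For part~3, the law of $\Lambda$ does not depend on the instance. If $R_0$ were finite, part~2 would give $\Prb(\Lambda>t)\ge c^2/t$ for all large $t$, contradicting $\E\Lambda<\infty$.\qed

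\subsection{Proof of Theorem~\ref{thm:total}}
\label{app:total}
\paragraph{Restatement.} For $0<\gamma<1$, the optimal cost of $\varepsilon$-accuracy is $\Theta(\varepsilon^{-e_\gamma})$, and gated sampling attains it. RL2ML needs $\Omega(\varepsilon^{-2-1/(1-\gamma)})$ rollouts.

\paragraph{Proof.}
Constants depend only on $\gamma$. We use $c_j(a)=O((j+1)^{a-1})$ for fixed $a>0$.

For part~1, take $n=1$, $N=k=2$, and a finite $M$. The sequence $c_j(\gamma)$ is decreasing, so the bias on any prompt is at most
\begin{align*}
p\sum_{j\ge M}c_j(\gamma)q^j\le c_M(\gamma)=O(M^{\gamma-1}).
\end{align*}
By \eqref{eq:second}, \eqref{eq:square}, and \eqref{eq:master},
\begin{align*}
\E\|\gate\|^2\le D_2(\gamma,0)\,p\,w_{2\gamma,M}(p)\le D_2(\gamma,0)\max_{j<M}c_j(2\gamma)=O\bigl(M^{(2\gamma-1)_+}\bigr).
\end{align*}
An average over $B$ independent prompts thus has mean squared error $O(M^{2\gamma-2}+M^{(2\gamma-1)_+}/B)$ and cost at most $2B$. Choose $M$ to be a large constant times $\varepsilon^{-1/(1-\gamma)}$, and $B$ to be a large constant times $\varepsilon^{-2}M^{(2\gamma-1)_+}$. Since $2+(2\gamma-1)_+/(1-\gamma)=e_\gamma$, part~1 follows.

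For part~2, let every prompt have the law \eqref{eq:hard} with $s=1$ and a common $u$. Observations are then i.i.d.\ under any allocation, and $g_\rho=(u/2)^{1-\gamma}$. The Kullback--Leibler divergence of one observation under $u$ from one under $v$ is at most the $\chi^2$ divergence $(u-v)^2/(2v(1-v))$. Consider the two pairs
\begin{align*}
(u,v)=\bigl(\tfrac12+C\varepsilon,\ \tfrac12\bigr)
\quad\text{and}\quad
(u,v)=(2v_0,\ v_0),\quad\text{where}\quad v_0=(C\varepsilon)^{1/(1-\gamma)} .
\end{align*}
For large $C$ and small $\varepsilon$, the gradients in each pair differ by at least $6\varepsilon$. An $\varepsilon$-accurate procedure then distinguishes $u$ from $v$ with both error probabilities at most $1/9$. By Pinsker's inequality, the divergence between its two transcript laws is bounded below by a positive constant. By Wald's identity, that divergence is at most the cost times the divergence of one observation. The latter is $O(\varepsilon^2)$ for the first pair and $O(\varepsilon^{1/(1-\gamma)})$ for the second. This proves part~2.

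For part~3, first let every prompt have the law \eqref{eq:hard} with $s=1$ and $p=c/N$. Since $w_{\gamma,N}(p)\le CN^\gamma$, the bias is at least $(c^{1-\gamma}-Cc)N^{\gamma-1}$. For a small fixed $c$ this forces $N=\Omega(\varepsilon^{-1/(1-\gamma)})$. Next let $p=1/4$, with $s$ uniformly distributed across prompts. The conditional mean of $\gfix$ given the prompt is $s\,w_{\gamma,N}(1/4)/4$, and $w_{\gamma,N}\ge1$. The average over $B$ prompts therefore has variance at least $1/(16B)$, which forces $B=\Omega(\varepsilon^{-2})$.\qed

\section{Gated Advantage Construction}
\label{app:impl}
The estimator fits an on-policy RLVR loop by changing the sampling schedule and the sequence-level advantages.

\begin{algorithm}[H]
\caption{Gated RL2ML for one prompt}
\begin{algorithmic}[1]
\Require Exponent $\gamma$, success target $k\ge2$, budget $N\ge k$, order $M\in\{N,N+1,\ldots,\infty\}$
\State Set $n=\lfloor N/k\rfloor$, then draw and verify $n$ rollouts
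\If{none is correct} \State \Return $0$ \EndIf
\State Draw and verify $N-n$ further rollouts, and set $\tau=N$
\While{$K_\tau<k$ and $\tau<M$}
  \State Draw and verify one rollout, and increase $\tau$ by one
\EndWhile
\State Set $T=\tau-\I\{\tau>N,\ K_\tau=k\}$ and $K=K_T$
\State Set $A_i=r_i\,\alpha_K^{(\gamma,T)}/(G_{K,T}K_\tau)$ for $i=1,\ldots,\tau$
\State \Return $\sum_{i\le\tau}A_iS_i$
\end{algorithmic}
\end{algorithm}

The batch gradient is the sum of these outputs divided by the number of prompts, including the abandoned ones. Dividing by the realized number of rollouts or tokens would in general reintroduce bias. The control variate $N^{-1}\sum_{i\le\tau}S_i$ has mean zero by Wald's identity and may be subtracted, provided that abandoned groups receive it too. The variance upper bounds above refer to the form without it.

\end{document}
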